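# Regression without Second Moments: The Leverage Decides How Many Are Needed

Claude

*Autonomous unpublished manuscript*

In a linear model with a fixed design, an intercept and i.i.d. errors of unknown distribution, we ask how many moments are needed to estimate a contrast with the accuracy that least squares has under finite variance. For contrasts whose weights have bounded kurtosis, the required order is proportional to the largest leverage $h$. A moment of order $p$, with $Ch\le p\le1$, suffices for every design. The error bound holds in probability, uniformly in the numbers of observations and regressors, which may be proportional. Neither symmetry nor a density is assumed. For $p<4h$ every estimator loses a power of the sample size in a one-way layout with cells of even size $1/h$. We also obtain confidence intervals whose coverage holds conditionally on the order statistics of arbitrary exchangeable errors.

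*Key words and phrases:* linear regression, heavy tails, leverage, contrasts, permutations, many regressors.

## 1. INTRODUCTION

We study the model
$$Y=\mu+\varepsilon,\qquad \mu=\mathbf X\beta, \tag{1}$$
in which $\mathbf X$ is a nonrandom $n\times d$ matrix of rank $d$ whose column space contains the vector $\mathbf 1$ of ones. A *contrast* is a vector $v$ with $v\cdot\mathbf 1=0$. Every slope coefficient equals $v\cdot\mu$ for a contrast $v$ in the column space. Under finite variance, least squares estimates it with error of order $\|v\|$, and for normal errors this order cannot be improved. We call it *Gauss–Markov accuracy*.

LePage and Podgórski (1996) showed that permuting residuals approximates, in relative mean square, the law of the least squares error given the order statistics of $\varepsilon$. They needed only exchangeability and a small ratio $d/n$. Under long tails that law is very wide, so they also proposed deleting the observations with outsized errors. These must be recognized from the residuals, which they called the Rank Problem. In one of their simulations the deletion restored the accuracy obtained with normal errors.

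This raises the question of when Gauss–Markov accuracy can be restored by any method. We answer it, up to a constant factor and for contrasts spread over the observations, in terms of the largest diagonal entry $h$ of the hat matrix. Always $h\ge d/n$, with equality for balanced designs.

The difficulty is that $h$ is small but fixed. A preliminary fit then has errors $U_i$ that do not tend to zero, and some of them are very large, because clusters of outliers cannot be recognized. Cleaning the data against this fit leaves a term $\sum v_i f(U_i)$. In an arbitrary design the $U_i$ may depend on one another in just the direction $v$.

Our estimator meets this in two stages.

1. Residuals are clipped at a decreasing sequence of levels. This gives a *pilot* fit whose errors are weakly dependent in all but a few directions.
2. Three independent pilots are combined so that the leading remaining term is a product of three factors, one from each pilot. An exceptional direction of one pilot is then harmless.

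Huber (1973), Portnoy (1985) and Mammen (1989) analyze M-estimators with many regressors under conditions that force $h\to0$. For $d$ proportional to $n$ there is a precise theory for random designs (El Karoui et al., 2013; Bellec, Shen and Zhang, 2022). The closest fixed-design result is that of Lei, Bickel and El Karoui (2018). It assumes sub-Gaussian errors, a strongly convex loss and further conditions on the design.

D'Orsi, Novikov and Steurer (2021) need no moments, but they bound the error of the whole parameter vector and exclude nearly sparse vectors from the column space. Lei and Bickel (2021) and Wen, Wang and Wang (2022) give finite-sample permutation tests for fixed designs. The power guarantee of the latter has rate $n^{-t/(1+t)}$ under $1+t$ moments, with no restriction on leverage. We know of no earlier result giving Gauss–Markov accuracy under arbitrarily long polynomial tails for all designs of small constant leverage.

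Several ingredients are borrowed. Symmetrizing by pairwise differences is classical; see, for instance, Pensia, Jog and Loh (2020). Refitting clipped residuals is Huber's (1981) algorithm. Shrinking thresholds were used by Suggala et al. (2019), and medians over blocks go back to Nemirovsky and Yudin (1983). Removing bias by deconvolution is in the spirit of Stefanski (1989). Using independent samples to turn a bias into a product is familiar from doubly robust estimation (Newey and Robins, 2018). The data are split by theorems of Marcus, Spielman and Srivastava (2015a, b).

## 2. MAIN RESULTS

Fix $0<p\le1$ and $0<\delta<1/2$. Define $r>2$ by $1/r=1/2-\delta$, and put
$$N(v)=n^{\delta}\|v\|_r .$$
Then $\|v\|\le N(v)\le n^\delta\|v\|$. For $\delta=1/4$, the ratio $(N(v)/\|v\|)^4$ is the kurtosis $n\sum v_i^4/(\sum v_i^2)^2$ of the weights.

Our condition on the design is
$$h\le c\,\delta p, \tag{2}$$
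where $c$ is an absolute constant ($c=10^{-8}$ will do). Our condition on the errors is
$$\varepsilon_1,\dots,\varepsilon_n\ \text{are i.i.d.},\qquad E|\varepsilon_1-\varepsilon_2|^p\le\kappa . \tag{3}$$

**THEOREM 1.** *For every design satisfying (2) there is a randomized map $Y\mapsto\tilde Y\in\mathbb R^n$, depending only on $\mathbf X,p,\delta$, with the following property. Under (3), for every $\beta$, every contrast $v$ and every $\alpha>0$,*
$$P\big(|v\cdot\tilde Y-v\cdot\mu|>C\,N(v)\big)\le\alpha ,$$
*where $C$ depends only on $p,\delta,\kappa,\alpha$. Adding to $Y$ a vector $u$ from the column space adds $v\cdot u$ to $v\cdot\tilde Y$.*

Thus least squares applied to the *adjusted observations* $\tilde Y$ has Gauss–Markov accuracy whenever $N(v)/\|v\|$ is bounded. The linear relation (2) between $h$ and $p$ cannot be improved.

**THEOREM 2.** *Let $t$ be a positive integer and $n$ a sufficiently large multiple of $4t$. Consider the one-way layout with cells of size $2t$, so that $h=1/(2t)$. Let $v_i=n^{-1/2}$ on half of the cells and $v_i=-n^{-1/2}$ on the others, so that $N(v)=\|v\|=1$. There is a symmetric error law, depending on $n$ and satisfying (3) with $\kappa=1$, such that every estimator $T$, even one using this law, satisfies*
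$$\sup_\beta P\big(|T-v\cdot\mu|\ge c(p,t)\,n^{2h/p-1/2}\big)\ge 0.4$$
*with $c(p,t)>0$.*

The exponent is positive when $p<4h$. For small $h$ and contrasts of bounded kurtosis, the critical order of moments therefore lies between two constant multiples of $h$.

*Conditional confidence intervals.* Let $\mathcal F$ be the $\sigma$-field generated by the order statistics of $\varepsilon$. The pilots alone give an interval for every contrast, by Hartigan's (1969) principle of typical values.

**PROPOSITION 1.** *Let $g\ge5$ be an integer and $h\le5c\delta p/g$. There are fits $m^1,\dots,m^g$ such that, for all exchangeable errors and every contrast $v$,*
$$P\Big(\min_a v\cdot m^a\le v\cdot\mu\le\max_a v\cdot m^a\ \Big|\ \mathcal F\Big)\ge1-2^{1-g}.$$
*Under (3) the expected length of this interval is at most $C(p,\delta,\kappa,g)\,n^{\delta/4}\|v\|$.*

Under a further condition on the design, permuting residuals removes the factor $n^{\delta/4}$ for spread contrasts. The cyclic device below is that of Lei and Bickel (2021), applied to a nonlinear estimator. Write $\varepsilon^\perp$ for the least squares residuals in (1).

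**COROLLARY 1.** *Let $\Pi$ be a permutation matrix with $\Pi^\ell=I$, $\ell\ge3$, and suppose that the span of $\mathbf X,\Pi\mathbf X,\dots,\Pi^{\ell-1}\mathbf X$ satisfies (2). Let $v'$ be a contrast with $v'^{\,T}\mathbf X=v^T\mathbf X$ and $v'^{\,T}\Pi^j\mathbf X=0$ for $0<j<\ell$. Put $T(Y)=v'\cdot\tilde Y$, where the adjustment is made for the enlarged design. Then, for all exchangeable errors,*
$$\Big[T(Y)-\max_{0<j<\ell}T(\Pi^j\varepsilon^\perp),\ \ T(Y)-\min_{0<j<\ell}T(\Pi^j\varepsilon^\perp)\Big]$$
*covers $v\cdot\mu$ with $\mathcal F$-conditional probability at least $1-2/\ell$. Under (3) its length is at most $C(p,\delta,\kappa,\ell,\alpha)N(v')$ with probability at least $1-\alpha$.*

*Limitations.* For a contrast concentrated on few observations we obtain Gauss–Markov accuracy only up to a factor $n^{O(h/p)}$. The hypotheses of Corollary 1 can be checked from the design, but we do not prove that a permutation with $N(v')=O(N(v))$ always exists. The constants are far from practical, and the splitting of the rows rests on an existence theorem.

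## 3. CONSTRUCTION OF THE ADJUSTED OBSERVATIONS

Let $V$ be the space of contrasts in the column space. Write $[x]_\tau=\max(-\tau,\min(x,\tau))$. Scalar functions and products of vectors act coordinatewise.

Take $g=5$, except in Proposition 1. Put $M=14/\delta$. Let $k$ be the least odd integer with $k\ge8(M+5)/p$, and $K$ the least power of two with $K\ge4gk$. Then $K\le1064g/(\delta p)$, so our hypotheses give $Kh\le10^{-4}$.

*Blocks.* A block $b$ is a set of disjoint pairs of rows. The map $D_b$ sends $u\in\mathbb R^n$ to the differences $u_i-u_l$ over the pairs $(i,l)\in b$.

**LEMMA 1.** *There are $K$ blocks, no two sharing a row, with $\|D_bu\|^2\ge\|u\|^2/(4K)$ for all $u\in V$.*

Let $L_b$ be the least squares left inverse of $D_b|_V$. It takes values in $V$, and $\|L_b\|\le2\sqrt K$. Choose $g$ disjoint *families* of $4k$ blocks.

*Pilots.* Let $W$ be the piecewise linear function through $(0,0)$, $(1/2,3/2)$ and $(1,1)$, with $W=1$ on $[1,\infty)$. Attach to each pair an independent uniform variable $\zeta\in(0,1)$. This is the only randomization, and it is drawn once. Put
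$$Q=(3K)^{k+2},\qquad \rho_j=Q^{-jp/2},\qquad w_j=W(\zeta/\rho_j).$$
Then $0\le w_j\le3/2$, $Ew_j=1$ and $P(w_j\ne1)\le\rho_j$. These weights will let us treat the signs of the errors as continuous variables.

In round $j\ge1$, a *step* on block $b$ with threshold $\tau$ maps a fit $m\in\mathbb R^n$ to
$$L_b\big(D_bm+w_j\,[D_b(Y-m)]_\tau\big).$$
The round $\Phi_j$ uses $2k$ blocks of one family: one half of the family for even $j$, and the other half for odd $j$. It has two parts.

* A chain of $k$ steps is made on $k$ different blocks, with thresholds $jQ^j,\ j^2Q^j,\dots,j^kQ^j$.
* From the result, one step with threshold $j^{k+1}Q^j$ is made on each of the other $k$ blocks. The round returns the coordinatewise median of these $k$ vectors.

A step is $3\sqrt K$-Lipschitz in $m$, so a round is $Q$-Lipschitz. The *pilot* of the family is
$$\lim_{j\to\infty}\Phi_1\circ\Phi_2\circ\cdots\circ\Phi_j(m).$$
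For large $j$ all weights equal one and nothing is clipped, so each step returns the least squares fit of its block. The sequence is therefore eventually constant, and its limit does not depend on $m$. In particular, adding $u\in V$ to $Y$ adds $u$ to the pilot, and adding a constant changes nothing. The $g$ pilots are the fits $m^1,\dots,m^g$ of Proposition 1.

*Combining three pilots.* For each ordered pair $(i,l)$ of distinct rows, choose three of the five families that use neither row. Let $m_1,m_2,m_3$ be the differences between coordinates $i$ and $l$ of their pilots, and $\bar m$ the mean of these three numbers. Put
$$y=Y_i-Y_l,\qquad \lambda_a=2(\bar m-m_a).$$
With averages taken over all ordered pairs, define
$$A(\omega)=\operatorname{ave}\,\cos\omega\Big(y-\frac{m_1+m_2}2\Big),\qquad B(\omega)=\operatorname{ave}\,\cos\omega\frac{m_1-m_2}{2}.$$
The ratio $A/B$ estimates $\varphi(\omega)=E\cos\omega(\varepsilon_1-\varepsilon_2)$. Let $\omega_0$ be the largest number in $(0,1/3]$ such that $A\ge1/2$ on $[0,3\omega_0]$. Put
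$$G^0_\omega(x,\lambda)=\omega^{-2}\sum_{a=1}^3\{\sin\omega(x+\lambda_a)-\sin\omega x\},\qquad G^1_\omega(x,\lambda)=\sin\omega x .$$
Let $G_\omega=G_\omega^0$ for $\omega\le\omega_0$, and $G_\omega=-3\omega^{-2}G^1_\omega$ for $\omega>\omega_0$. Since $\sum\lambda_a=0$, this kernel stays bounded as $\omega\to0$. Finally, set
$$t_{il}=\bar m+\frac1{3\log3}\int_0^{3\omega_0}\frac{B(\omega)}{A(\omega)}\,G_\omega(\bar m-y,\lambda)\,d\omega,\qquad \tilde Y_i=\frac1n\sum_{l\ne i}t_{il}. \tag{4}$$
The number $t_{il}$ estimates $\mu_i-\mu_l$.

## 4. PROOFS

Constants $C$ depend only on $p,\delta,\kappa,g$.

*Proof of Lemma 1.* We use two results of Marcus, Spielman and Srivastava.

(I) Let $S,S'$ be symmetric $n\times n$ matrices with $S\mathbf 1=a\mathbf 1$ and $S'\mathbf 1=a'\mathbf 1$. Suppose that $x,x'$ exceed their respective spectra on $\mathbf 1^\perp$. Suppose also that the normalized traces of $(x-S)^{-1}$ and $(x'-S')^{-1}$ on $\mathbf 1^\perp$ are at most $z$. Then some permutation matrix $P$ satisfies
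$$\lambda_{\max}(S+PS'P^T)\le\max(a+a',\,x+x'-1/z).$$
This combines Theorems 2.7, 3.4 and 4.1 and Lemma 3.5 of (2015b).

(II) If $\sum z_iz_i^T=I$ and $\|z_i\|^2\le\theta$, the vectors can be split into two sets, each with $\|\sum z_iz_i^T\|\le(2^{-1/2}+\theta^{1/2})^2$. This is Corollary 1.5 of (2015a).

In (I), let $S$ be $8$ times the projection on $V$, and $S'$ the matrix of an involution with at most one fixed point. We have $\dim V/(n-1)\le h\le1/32$, and at least half of the eigenvalues of $S'$ on $\mathbf 1^\perp$ equal $-1$. So $x=8.25$, $x'=4.25$, $z=1/4$ are admissible. We obtain an involution $S''$ with $u\cdot S''u\le\|u\|^2/2$ on $V$. Its pairs satisfy
$$\sum(u_i-u_l)^2=\|u\|^2-u\cdot S''u\ge\|u\|^2/2,\qquad u\in V.$$

Each functional $u\mapsto u_i-u_l$ has squared norm at most $4h$ on $V$. Halve the set of pairs repeatedly by (II), each time normalizing by the Gram matrix of the set being split. For $\theta\le1/4$, each half keeps at least the fraction $(1-4\sqrt\theta)/2$ of that matrix.

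Suppose that at every depth $s$ reached so far the Gram matrices are at least $2^{-s-2}I$. Then we may take $\theta_s=2^{s+4}h$. Since
$$\sum_{2^s<K}4\sqrt{\theta_s}\le39\sqrt{Kh}<1/2,$$
the same lower bound holds at the next depth. Induction up to depth $\log_2K$ proves the lemma. ∎

Assume (3) until the end of the proof of Theorem 1. Let $\mu^\circ$ be the projection of $\mu$ on $V$, and fix a family. In terms of the error $u=m-\mu^\circ$, a step is
$$u\mapsto L_bf(D_bu),\qquad f(x)=x+w_j[\eta-x]_\tau,\quad \eta=D_b\varepsilon. \tag{5}$$
The function $f$ is 1-Lipschitz. Write $\Psi_j$ for round $j$ acting on errors, and put
$$U^{[j]}=\Psi_1\circ\cdots\circ\Psi_j(0),\qquad U^{[0]}=0.$$
For all large $j$, $U^{[j]}$ equals the error $U$ of the pilot.

For each pair put $\xi=\zeta\operatorname{sign}\eta$, using a random sign if $\eta=0$. The $\xi$'s are independent and uniform on $[-1,1]$, and they are independent of the magnitudes $|\eta|$. Their law is a 1-Lipschitz image of the standard Gaussian law. Hence every odd $\Lambda$-Lipschitz function $Z$ of $\xi$ satisfies
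$$EZ^2\le\Lambda^2,\qquad P(|Z|>x)\le2e^{-x^2/2\Lambda^2}. \tag{6}$$

**LEMMA 2.** (a) *Given the magnitudes, $U^{[j]}$ is an odd $CQ^{3j}$-Lipschitz function of $\xi$.*

(b) *For $j\ge0$, $E\|U^{[j+1]}-U^{[j]}\|^2\le CnQ^{-Mj}$.*

*Proof.* (a) In (5),
$$w_j[\eta-x]_\tau=W(|\xi|/\rho_j)\,\big[\,|\eta|\operatorname{sign}\xi-x\,\big]_\tau .$$
This changes sign with $(\xi,x)$. It is $3\tau/\rho_j$-Lipschitz in $\xi$, because $W(0)=0$. So round $j$ is odd in $(\xi,u)$, $Q$-Lipschitz in $u$, and $Cj^{k+1}Q^j/\rho_j$-Lipschitz in $\xi$. Composing the rounds gives (a).

(b) The case $j=0$ holds because $\|U^{[1]}\|\le C\sqrt n$. Fix $j\ge1$. Call a random variable *negligible* if its second moment is at most $CnQ^{-(M+2)j}$. Rounds $j-1,\dots,1$ are $Q$-Lipschitz, so it suffices to prove that
$$\|\Psi_j(\Psi_{j+1}(0))-\Psi_j(0)\|\quad\text{is negligible.} \tag{7}$$
Rounds $j+1$ and $j$ use different blocks. In the computations in (7), every step therefore uses a block independent of its input. Put $\mathcal E_a(u)=\|u-[u]_a\|$, and note that $\mathcal E_{a+a'}(u+u')\le\mathcal E_a(u)+\mathcal E_{a'}(u')$.

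*One step.* Consider such a step, with input $u$ and threshold $\tau$. Here $Q^j\le\tau\le Cj^{k+1}Q^j$. Put $\bar u=[u]_{\tau/4}$ and $\bar f(x)=Ef(x)=x+E[\eta-x]_\tau$. The output is
$$L_b\big(f-\bar f\big)(D_b\bar u)\;+\;L_b\bar f(D_b\bar u)\;+\;R,\qquad \|R\|\le C\mathcal E_{\tau/4}(u). \tag{8}$$
We call the first term the noise and the second the drift.

Given $u$, the coordinates of $(f-\bar f)(D_b\bar u)$ are independent, centered and bounded by $3\tau$. Their variances are at most
$$\tau^2\rho_j+E\min(|\eta|,2\tau)^2\le C\rho_j\tau^2 .$$
So each coordinate of the noise has conditional variance at most $C\rho_j\tau^2$. By Hoeffding's inequality it is also sub-Gaussian with scale $C\tau$.

The function $\bar f$ is odd. On $[-\tau/2,\tau/2]$ its slope is at most $P(|\eta|\ge\tau/2)\le C\rho_j^2$. The input comes from at most two rounds started at zero, so it is odd and $Cj^{k+1}Q^j/\rho_j$-Lipschitz in $\xi$. By (6), each coordinate of the drift is sub-Gaussian with scale $Cj^{k+1}\rho_jQ^j$. Hence $\mathcal E_{Q^j/8}$ of the drift is negligible.

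*Along a chain.* The second moment of $\mathcal E_{j\tau/8}$ of the noise is at most $Cn\tau^2e^{-j^2/C}$. Thus, if $\mathcal E_{\tau/4}$ of the input is negligible, so is $\mathcal E_{j\tau/4}$ of the output. The next threshold is at least $j\tau$, so this property passes from each step to the next. It holds for the input $0$.

*The median in round $j+1$.* The $k$ noises are independent given their common input. By Chebyshev's inequality, a given coordinate of one of them exceeds $Q^j/8$ in absolute value with conditional probability at most $Cj^{C}\rho_j$. For their median this probability is at most $Cj^C\rho_j^{k/2}$. Apply the Cauchy–Schwarz inequality with the sub-Gaussian bound on fourth moments. The second moment of $\mathcal E_{Q^j/8}$ of the median of the noises is then at most
$$Cnj^CQ^{2j}\rho_j^{k/4}\le Cnj^CQ^{-(M+3)j}.$$
The other terms of (8) move each coordinate of the median by at most their maximum over the $k$ blocks. Hence $\mathcal E_{Q^j/4}(\Psi_{j+1}(0))$ is negligible.

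*Contraction in round $j$.* Run the chain of round $j$ from $\Psi_{j+1}(0)$ and from $0$. Let $u,u'$ be the two inputs to a step with threshold $\tau$. We have shown that $\mathcal E_{\tau/4}(u)$ and $\mathcal E_{\tau/4}(u')$ are negligible.

If $|\eta|\le\tau/2$ and $w_j=1$, then $f(x)=\eta$ for all $|x|\le\tau/2$. This condition fails with probability at most $C\rho_j$, independently of $u,u'$. Therefore
$$E\|f(D_b\bar u)-f(D_b\bar u')\|^2\le C\rho_jE\|u-u'\|^2 .$$
Each step thus multiplies the mean squared distance by at most $C\rho_j$ and adds at most $CnQ^{-(M+2)j}$. Initially the mean squared distance is at most $CnQ^{2j}$. After $k$ steps the distance is negligible. The median part of the round is Lipschitz, and (7) follows. ∎

For $a\in\mathbb R^n$ put $|a|_*=(n^{-1}\sum|a_i|^{2/\delta})^{\delta/2}$. Hölder's inequality gives
$$\sum v_i^2a_i^2b_i^2\le N(v)^2\,|a|_*^2\,|b|_*^2. \tag{9}$$

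**LEMMA 3.** (a) *Let $\sigma_{j,i}^2=E(U_i^{[j+1]}-U_i^{[j]})^2$ and $\sigma_i^2=EU_i^2$. Then $|\sigma_j|_*\le CQ^{-4j}$ and $|\sigma|_*\le C$.*

(b) *Let $Z$ be a $\Lambda$-Lipschitz function of the errors of at most three pilots. Suppose it is odd in one of them, or odd in all of them jointly. Then $\|Z\|_{L^2}\le C\Lambda n^{\delta/4}$.*

*Proof.* By Lemma 2 and (6), $\max_i\sigma_{j,i}^2\le CQ^{6j}$ and $n^{-1}\sum_i\sigma^2_{j,i}\le CQ^{-14j/\delta}$. So $n^{-1}\sum_i\sigma_{j,i}^{2/\delta}\le CQ^{-8j/\delta}$. Since $\sigma_i\le\sum_j\sigma_{j,i}$, this proves (a).

For (b), let $J$ be the least integer with $Q^{MJ}\ge n$. Lemma 2(b) gives $E\|U-U^{[J]}\|^2\le C$. Replacing each error $U$ by $U^{[J]}$ therefore changes $Z$ by at most $C\Lambda$ in $L^2$. Now apply (6) conditionally, noting that $Q^{3J}\le Cn^{3\delta/14}$. ∎

**LEMMA 4.** *Let $X_1,X_2,X_3$ be real numbers with mean $x$, and $\lambda_a=2(x-X_a)$. Then*
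$$(3\log3)\,x+\int_0^{3\omega_0}G_\omega(x,\lambda)\,d\omega=4\int_0^{\omega_0}\frac{\sin\omega X_1\,\sin\omega X_2\,\sin\omega X_3}{\omega^2}\,d\omega .$$

*Proof.* The addition formulas give
$$4\prod_a\sin\omega X_a=\sum_a\sin\omega(x+\lambda_a)-\sin3\omega x=\omega^2G^0_\omega(x,\lambda)+3\sin\omega x-\sin3\omega x .$$
For $s>0$, a change of variable gives
$$\int_s^{\omega_0}\frac{3\sin\omega x-\sin3\omega x}{\omega^2}\,d\omega=3\int_s^{3s}\frac{\sin\omega x}{\omega^2}\,d\omega-3\int_{\omega_0}^{3\omega_0}\frac{\sin\omega x}{\omega^2}\,d\omega .$$
As $s\to0$, the first term on the right tends to $(3\log3)x$. ∎

*Proof of Theorem 1.* Equivariance follows from that of the pilots and from (4). Since $v$ is a contrast,
$$v\cdot\tilde Y-v\cdot\mu=\frac1n\sum_{i\ne l}v_i\,(t_{il}-\mu_i+\mu_l).$$
For a pair $(i,l)$ write $\eta=\varepsilon_i-\varepsilon_l$ and $X_a=m_a-\mu_i+\mu_l$, and let $x$ be the mean of the $X_a$. Then $\bar m-y=x-\eta$. By Lemma 4,
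$$\begin{aligned}(3\log3)(t_{il}-\mu_i+\mu_l)={}&4\int_0^{\omega_0}\omega^{-2}\prod_a\sin\omega X_a\,d\omega\\&+\int_0^{3\omega_0}\frac BA\{G_\omega(x-\eta,\lambda)-\varphi\,G_\omega(x,\lambda)\}\,d\omega\\&+\int_0^{3\omega_0}\frac{\varphi B-A}{A}\,G_\omega(x,\lambda)\,d\omega .\end{aligned} \tag{10}$$

For a quantity $Z_{il}$ defined on pairs, write $\langle Z\rangle=n^{-1}\sum_{i\ne l}v_iZ_{il}$. We claim that for fixed $0<\omega\le1$ and $e=0,1$,
$$\Big\|\Big\langle\prod_a\sin\omega X_a\Big\rangle\Big\|_{L^2}\le C\omega^3N(v), \tag{11}$$
$$\|\langle G^e_\omega(x-\eta,\lambda)-\varphi G^e_\omega(x,\lambda)\rangle\|_{L^2}\le C\omega^{p/2-1}N(v), \tag{12}$$
$$\|\langle G^e_\omega(x,\lambda)\rangle\|_{L^2}\le C\omega^{-1}n^{\delta/4}\|v\|, \tag{13}$$
$$\|A-\varphi B\|_{L^2}\le C\omega^{p/2}n^{\delta/4-1/2}. \tag{14}$$

For each $s=1,\dots,n-1$, the pairs $(i,i+s \bmod n)$ can be divided into at most 30 classes, each consisting of disjoint pairs that use the same three families. By Minkowski's inequality it suffices to bound the sum over one class. Within a class the $\eta$'s are i.i.d., symmetric and independent of the three pilots. Each vector $X_a$ is the image of a pilot error under a linear map of norm at most 2. The bounds of Lemmas 2 and 3 therefore hold for it, with other constants.

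*Proof of (11).* Put $s_a=\omega^{-1}\sin\omega X_a$. Write $s_a=\sum_{j\ge0}s_a^j$, where $s_a^j$ is the increment obtained when $U^{[j]}$ is replaced by $U^{[j+1]}$. Consider
$$\sum_iv_i\,s_{1,i}^{j}\,s_{2,i}^{j'}\,s_{3,i}\qquad\text{with } j\le j'.$$
Condition on the second and third families and on the magnitudes in the first. Lemma 2(a) and (6) bound the second moment by
$$CQ^{6j}\sum_iv_i^2\,E(s_{2,i}^{j'})^2\,Es_{3,i}^2\le CQ^{6j-8j'}N(v)^2 ,$$
where the last step uses (9) and Lemma 3(a). For $j>j'$, exchange the first two pilots. Since $\sum_{j\le j'}Q^{3j-4j'}<\infty$, (11) follows.

*Proof of (12).* As a function of $x$, $G^e_\omega$ is a linear combination of $\sin\omega x$ and $\cos\omega x$, with coefficients bounded by $C(1+\|\lambda\|)/\omega$. Given the pilots, the summands are therefore independent and centered. Their conditional variances are at most
$$Cv_i^2(1+\|\lambda\|)^2\omega^{-2}E\min(2,\omega|\eta|)^2\le Cv_i^2(1+\|\lambda\|)^2\omega^{p-2}.$$
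Take expectations and use (9) and Lemma 3(a).

*Proof of (13).* The sum is jointly odd and $C\|v\|/\omega$-Lipschitz in the pilot errors, so Lemma 3(b) applies.

*Proof of (14).* The summand of $A-\varphi B$ has conditional mean
$$-2\varphi\sin(\omega X_1/2)\sin(\omega X_2/2)$$
given the pilots, and conditional variance at most $C\omega^p$. Over a class, the centered terms contribute at most $C\sqrt n\,\omega^{p/2}$ in $L^2$. The sum of the conditional means is odd in the first pilot error and $C\omega\sqrt n$-Lipschitz. Apply Lemma 3(b), add over the classes and divide by $n(n-1)$.

On $[0,3\omega_0]$ we have $A\ge1/2$ and $|B|\le1$. So (10) gives $|v\cdot\tilde Y-v\cdot\mu|\le C\omega_0^{-2}Z$, where
$$\begin{aligned}Z=\int_0^1\Big\{&\omega^{-2}\Big|\Big\langle\prod_a\sin\omega X_a\Big\rangle\Big|+\sum_{e}|\langle G_\omega^e(x-\eta,\lambda)-\varphi G_\omega^e(x,\lambda)\rangle|\\&+|A-\varphi B|\sum_e|\langle G_\omega^e(x,\lambda)\rangle|\Big\}\,d\omega .\end{aligned}$$
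By (11)–(14) and the Cauchy–Schwarz inequality, $EZ\le CN(v)$.

It remains to bound $\omega_0$ from below. Let $H=\operatorname{ave}|\eta-(X_1+X_2)/2|^p$. By (3) and Lemma 3(a), $EH\le C$. Since $A(\omega)\ge1-2\omega^pH$, we have $\omega_0^{-1}\le3\max(1,(4H)^{1/p})$. Markov's inequality applied to $Z$ and $H$ completes the proof. ∎

*Proof of Theorem 2.* Write $n=4t\nu$, so that there are $2\nu$ cells. Put $\rho=\nu^{-1/t}$, which is at most $1/4$ for large $n$, and $a=(4\rho)^{-1/p}$. Let an error equal $a$ or $-a$ with probability $\rho$ each, and $0$ otherwise. Then $E|\varepsilon_1-\varepsilon_2|^p\le4\rho a^p=1$.

Draw the cell means independently and uniformly from $\{0,a\}$. Call a cell ambiguous if it shows $t$ values $0$ and $t$ values $a$. Under either mean this has probability
$$\binom{2t}t\rho^t(1-2\rho)^t\ge\rho^t=1/\nu .$$
So some cell is ambiguous with probability at least $1-e^{-2}>0.8$.

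Given the data and all the other means, the mean of the first ambiguous cell is equally likely to be $0$ or $a$. The two corresponding values of $v\cdot\mu$ differ by $2ta/\sqrt n$. Hence $|T-v\cdot\mu|\ge ta/\sqrt n$ with probability at least $0.4$ under the prior. Finally, $a=4^{-1/p}(n/4t)^{2h/p}$. ∎

*Proof of Proposition 1.* Exchange the two errors in every pair of one family. By (5), this negates the error of its pilot. It leaves the other pilots and the order statistics unchanged. Given $\mathcal F$, the $2^g$ strict sign patterns of $(v\cdot m^a-v\cdot\mu)_{a\le g}$ are thus equally likely, and the interval fails for only two of them. The bound on the length follows from Lemma 3(b). ∎

*Proof of Corollary 1.* Equivariance gives $T(Y)=v\cdot\mu+T(\varepsilon)$. Since $\varepsilon-\varepsilon^\perp$ lies in the column space of $\mathbf X$, it also gives $T(\Pi^j\varepsilon^\perp)=T(\Pi^j\varepsilon)$ for $0<j<\ell$.

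Given $\mathcal F$ and the variables $\zeta$, the law of $(T(\Pi^j\varepsilon))_{0\le j<\ell}$ is invariant under cyclic shifts. So $T(\varepsilon)$ is the strict maximum with probability at most $1/\ell$, and likewise the strict minimum. For the length, apply Theorem 1 to each $\Pi^j\varepsilon$ with $\alpha/\ell$ in place of $\alpha$. ∎

## 5. EXAMPLES

**EXAMPLE 1.** Let $\mathbf X$ consist of $d$ columns of an $n\times n$ Hadamard matrix, one of them constant and the others chosen arbitrarily. Then $h=d/n$. Each slope has a contrast with entries $\pm1/n$, so $N(v)=\|v\|=n^{-1/2}$.

Let the errors be stable of index $\gamma<2$ and any skewness. The least squares error is of order $n^{1/\gamma-1}$, which does not tend to zero if $\gamma\le1$. Choose $p<\gamma$ with $p\le1$, and $\delta=1/4$. Theorem 1 estimates each slope with error of order $n^{-1/2}$ whenever $d\le cpn/4$.

**EXAMPLE 2.** Consider the one-way layout with cells of size 20 and a growing number of cells, so that $d/n=h=0.05$. Proposition 1 of LePage and Podgórski (1996) says that permuted residuals reproduce the conditional law of the least squares error with relative mean squared error below $0.05$, whatever the tails. Theorem 2 says that if only a moment of order $p<0.2$ is assumed, no estimator compares the two halves of the layout with Gauss–Markov accuracy. A small ratio $d/n$ thus guarantees that approximation for all tails, whereas Gauss–Markov accuracy requires the ratio to be small relative to $p$.
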